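\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{Shadow Tomography from the Concavity of the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aaronson's shadow tomography theorem says that the acceptance probabilities of $M$ known two-outcome measurements, on an unknown $D$-dimensional state, can all be estimated to within $\varepsilon$ by an explicit procedure using $\widetilde{O}(\varepsilon^{-4}\log^4 M\log D)$ copies. We give a proof in about two pages, with the smaller bound $O(\varepsilon^{-4}\log M\log(D/\delta))$ for failure probability $\delta$. The idea is to run the classical multiplicative weights argument with weights that are operators on the copies. The derivative of the matrix logarithm turns these weights into a measurement, and the concavity of the logarithm shows that the measurement works. The proof needs no gentle measurement, no quantum union bound and no minimax theorem. The only result we quote is the Golden--Thompson inequality.
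\end{abstract}

\section{Introduction}\label{INTRO}

A classical sample can be consulted any number of times. That is why $O(\log M)$ samples from a distribution reveal the approximate probabilities of $M$ events: we check every event against the same data. A quantum sample offers no such convenience, since asking it one question can spoil its answer to the next.

Aaronson \cite{aar} discovered that, even so, polynomially many copies of an $n$-qubit state suffice to answer exponentially many questions about it. His theorem now has several proofs, which fall into two broad families. Those in the first family measure the same copies many times, and carefully account for the damage. Those in the second solve the problem for a state drawn from a known prior, and then use the minimax theorem to infer that a worst-case measurement exists. This leaves a natural question: \emph{can we just write down a measurement, and check in a few lines that it works?}

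\subsection{Our Result}\label{RESULT}

We show that we can. The task is the following.

\begin{problem}[Shadow Tomography \cite{aar}]\label{theprob}
We know $D\times D$ matrices $E_1,\ldots,E_M$ with $0\preceq E_i\preceq I$, and parameters $\varepsilon,\delta\in(0,1)$. We receive $k$ copies of an unknown $D$-dimensional mixed state $\rho$. By measuring them, we must produce $b_1,\ldots,b_M\in[0,1]$ such that, with probability at least $1-\delta$, every $i$ satisfies $|b_i-\Tr(E_i\rho)|\le\varepsilon$.
\end{problem}

The main theorem of \cite{aar} gives an explicit procedure with
\begin{equation}\label{original}
k=\widetilde{O}\left(\frac{\log 1/\delta}{\varepsilon^4}\cdot\log^4M\cdot\log D\right).
\end{equation}
We prove the following. All logarithms are natural.

\begin{theorem}[Shadow Tomography Theorem]\label{main}
There is an explicit procedure that solves Problem \ref{theprob} with
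\[
k=\left\lceil\frac{16\log(2M)}{\varepsilon^2}\right\rceil\cdot\left\lceil\frac{16\log(D/\delta)}{\varepsilon^2}\right\rceil .
\]
\end{theorem}

Under the usual conventions $M,D\ge2$ and $\delta\le1/2$, we have $\log(D/\delta)=O(\log D\cdot\log 1/\delta)$. So Theorem \ref{main} implies (\ref{original}), with $\log M$ in place of $\log^4M$ and with no hidden logarithmic factors. The procedure is explicit in the sense that each measurement operator is given by a formula in the $E_i$'s and the earlier outcomes. As with the original theorem, the statement concerns copies and not running time.

Our contribution is the proof. Better copy bounds are known by longer arguments, as we discuss in Section \ref{RELATED}.

\subsection{Techniques}\label{TECHNIQUES}

Like Aaronson, we keep a classical hypothesis state, look for a measurement on which it is wrong, and correct it. The correction is standard. The difficulty lies in the search, which must compare $M$ noncommuting measurements using very few copies.

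Consider first the classical version of the search. We have functions $g_1,\ldots,g_m$ with values in $[-1,1]$ and independent samples $x_1,x_2,\ldots$, and we want a function whose mean is nearly the largest. After $n$ samples, the multiplicative weights method gives $g_i$ the weight
\[
w_i=(1+\eta g_i(x_1))\cdots(1+\eta g_i(x_n)),
\]
and picks $i$ with probability $w_i/s$, where $s=\sum_j w_j$. Its analysis follows $\log s$, and rests on two facts. The logarithm is increasing, so $\log s$ is at least the log-weight of the best function. And the logarithm lies below its tangents, so the next sample raises $\log s$ by at most $\eta\sum_i(w_i/s)g_i(x_{n+1})$. Hence, at a random time $n$, the chosen function does nearly as well as the best one.

Both facts also hold for matrices. So, given observables $G_i$, we use the weights $W_i=(I+\eta G_i)^{\otimes n}$ and follow $\log S$, where $S=\sum_jW_j$. What should replace the ratio $w_i/s$? The tangent inequality supplies the answer: the derivative of the logarithm at $S$, in the direction $W_i$. These derivatives are positive and sum to the identity, so they form a measurement.

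One might worry that measuring at time $n$ ruins the copies for time $n+1$. But we pick a single random $n$ in advance, measure once, and discard the copies. The other times occur only in a telescoping sum in the analysis. No post-measurement state ever has to be considered.

\subsection{Comparison with Related Work}\label{RELATED}

Aaronson's proof \cite{aar} builds its search from the quantum OR test of Harrow, Lin, and Montanaro \cite{hlm}, amplification, and a binary search with a shrinking gap. To reach $\varepsilon^{-4}$, it also calls on the online learning theorem of Aaronson et al.\ \cite{achkn}. Aaronson and Rothblum \cite{ar} gave another proof, through a connection with differential privacy.

The closest predecessor in overall design is the proof of B\u{a}descu and O'Donnell \cite{bo}, which uses $\widetilde O(\varepsilon^{-4}\log^2M\log D)$ copies. It pairs online learning with a \emph{threshold search}. That search is analyzed through a stability theorem for noisy binomial thresholds and a bound on the damage done by a sequence of measurements. Bene Watts and Bostanci \cite{bb} obtained an alternative threshold search from random and blended measurements. Chen, O'Donnell, Pelecanos, and Wright \cite{copw} reached $O(\varepsilon^{-3}\log M\sqrt{\log D})$ copies, even online, by tracking damage with a quantum Efron--Stein decomposition. In our proof, the telescoping sum of Lemma \ref{select} replaces all such damage analysis.

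The paper \cite{copw} also has an appendix on optimal threshold search by information-theoretic methods. We have not compared the argument in that appendix with ours, and we claim no priority for the rate in Lemma \ref{select}.

Jeronimo, Huang, and Liu \cite{jhl}, and independently Grewal, Pelecanos, Spilecki, Tang, and Wright \cite{gpstw}, removed the dependence on $D$, obtaining $O(\varepsilon^{-2}\log M\log(M/\delta))$ copies. These proofs bound the error of pretty good measurements under a prior, boost the guarantee over several rounds, and apply the minimax theorem. They are longer than ours, and they give no formula for the final measurement. Li \cite{li} recently gave a dimension-free polylogarithmic bound in polynomial time, by a much more involved analysis of weak measurements with feedback.

Our ingredients have the following sources.
\begin{itemize}
\item The measurement defined by the derivative of the logarithm is due to Beigi and Tomamichel \cite{bt}, who used it for channel decoding. It is also called the \emph{integral pretty good measurement} \cite{cl}, and it appears in the shadow tomography work \cite{gpstw}, where the weights come from a prior on states.
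\item The classical argument in Section \ref{TECHNIQUES} is the usual analysis of multiplicative weights \cite{fs,ahk}, followed by online-to-batch conversion \cite{ccg}.
\item The hypothesis update is matrix multiplicative weights \cite{trw,ak}, applied to learning states in \cite{achkn,bkllsw}. Alternating a noisy selection with an update, and averaging the hypotheses, follows the classical algorithm of Hardt, Ligett, and McSherry \cite{hlmc}.
\end{itemize}
What we believe to be new is the use of the Beigi--Tomamichel measurement with the weights $(I+\eta G_i)^{\otimes n}$ at a random $n$, together with the observation that the classical analysis then carries over line by line.

\section{Motivation}\label{MOTIV}

The reason to want a short proof is that the theorem is basic. For example, over a fixed finite gate set there are $(n+s)^{O(s)}$ circuits with $n$ input qubits and at most $s$ gates. So Theorem \ref{main} gives the following form of a corollary in \cite{aar}.

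\begin{corollary}
From $O(\varepsilon^{-4}\,ns\log(n+s))$ copies of an $n$-qubit state, one can, with probability $0.99$, estimate to within $\varepsilon$ the acceptance probability of every circuit with at most $s$ gates.
\end{corollary}

Aaronson also draws consequences for quantum money, copy-protection, advice and one-way communication. The copy bounds behind all of these can now be derived in a single lecture.

\section{Preliminaries}\label{PRELIM}

We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\|A\|$ for the operator norm. A \emph{measurement} is a list of matrices $P_i\succeq0$ that sum to $I$; on the state $\rho$, it gives outcome $i$ with probability $\Tr(P_i\rho)$. We use the scalar inequalities
\[
\log(1+x)\ge x-x^2\qquad\text{and}\qquad e^x\le1+x+x^2\qquad\text{for }|x|\le\tfrac12 .
\]
By diagonalization, they also hold for Hermitian matrices of norm at most $\frac12$.

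For a positive definite matrix $X$ and a Hermitian matrix $Y$, define
\[
L_X(Y):=\int_0^\infty(X+uI)^{-1}\,Y\,(X+uI)^{-1}\,du .
\]
For scalars, this is just $Y/X$. The map $L_X$ is linear, and it preserves positive semidefiniteness. It also satisfies
\begin{equation}\label{props}
L_X(X)=I\qquad\text{and}\qquad L_{X\otimes I}(Y\otimes Z)=L_X(Y)\otimes Z .
\end{equation}
The first identity holds because $\int_0^\infty x(x+u)^{-2}\,du=1$ for $x>0$, and the second is immediate from the definition.

The next lemma is the standard fact that the matrix logarithm is concave and increasing. We include its proof.

\begin{lemma}[Tangent Inequality]\label{tangent}
For positive definite $X$ and $Y$,
\[
\log Y\preceq\log X+L_X(Y-X).
\]
In particular, if $Y\preceq X$ then $\log Y\preceq\log X$.
\end{lemma}

\begin{proof}
For $u\ge0$, put $A=X+uI$ and $B=Y+uI$. Multiplying out shows that
\[
A^{-1}(B-A)A^{-1}-(A^{-1}-B^{-1})=(A^{-1}-B^{-1})\,B\,(A^{-1}-B^{-1})\succeq0 .
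\]
Now integrate over $u$. The first term on the left gives $L_X(Y-X)$. The term $A^{-1}-B^{-1}$ gives $\log Y-\log X$, because $\log x=\int_0^\infty\bigl(\frac1{1+u}-\frac1{x+u}\bigr)du$. Finally, if $Y\preceq X$ then $L_X(Y-X)\preceq0$.
\end{proof}

We quote one textbook result.

\begin{lemma}[Golden--Thompson \cite{golden,thompson}]\label{gt}
For Hermitian $A$ and $B$, we have $\Tr e^{A+B}\le\Tr(e^Ae^B)$.
\end{lemma}

\section{Selection Procedure}\label{SELECT}

Let $G_1,\ldots,G_m$ be known Hermitian matrices with $\|G_i\|\le1$, and let $0<\eta\le\frac12$. For each $n\ge0$, define
\[
W_{n,i}:=(I+\eta G_i)^{\otimes n},\qquad S_n:=\sum_{i=1}^mW_{n,i},\qquad P_{n,i}:=L_{S_n}(W_{n,i}).
\]
When $n=0$, these are the scalars $1$, $m$ and $1/m$. Each $W_{n,i}$ is positive definite. So $P_{n,i}\succeq0$ and $\sum_iP_{n,i}=L_{S_n}(S_n)=I$, which means that $P_{n,1},\ldots,P_{n,m}$ is a measurement on $n$ copies.

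\begin{lemma}[Selection]\label{select}
Let $N\ge\eta^{-2}\log m$ be a positive integer. Choose $n\in\{0,\ldots,N-1\}$ uniformly at random, measure $\rho^{\otimes n}$ with $P_{n,1},\ldots,P_{n,m}$, and call the outcome $J$. Then for every state $\rho$,
\[
\E\left[\Tr(G_J\rho)\right]\ge\max_j\Tr(G_j\rho)-2\eta .
\]
\end{lemma}

\begin{proof}
We bound $\Phi_n:=\Tr(\rho^{\otimes n}\log S_n)$ from both sides. Note that $\Phi_0=\log m$.

For the upper bound, split off the last tensor factor:
\[
S_{n+1}=S_n\otimes I+\eta\sum_iW_{n,i}\otimes G_i .
\]
Lemma \ref{tangent} with $X=S_n\otimes I$ and $Y=S_{n+1}$, together with (\ref{props}), gives
\[
\log S_{n+1}\preceq(\log S_n)\otimes I+\eta\sum_iP_{n,i}\otimes G_i .
\]
Taking the trace against the product state $\rho^{\otimes n}\otimes\rho$,
\[
\Phi_{n+1}-\Phi_n\le\eta\sum_i\Tr(P_{n,i}\rho^{\otimes n})\Tr(G_i\rho)=\eta\,\E\left[\Tr(G_J\rho)\mid n\right].
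\]
Summing over $n=0,\ldots,N-1$ yields
\begin{equation}\label{upper}
\Phi_N\le\log m+\eta N\,\E\left[\Tr(G_J\rho)\right].
\end{equation}

For the lower bound, fix any $j$. Since $W_{N,j}\preceq S_N$, Lemma \ref{tangent} gives $\log W_{N,j}\preceq\log S_N$. Moreover, $\log W_{N,j}$ is the sum of $\log(I+\eta G_j)$ over the $N$ registers. Hence
\begin{equation}\label{lower}
\Phi_N\ge N\Tr\bigl(\rho\log(I+\eta G_j)\bigr)\ge N\bigl(\eta\Tr(G_j\rho)-\eta^2\bigr).
\end{equation}
Combining (\ref{upper}) and (\ref{lower}) and dividing by $\eta N$,
\[
\E\left[\Tr(G_J\rho)\right]\ge\Tr(G_j\rho)-\eta-\frac{\log m}{\eta N}\ge\Tr(G_j\rho)-2\eta .\qedhere
\]
\end{proof}

\section{Main Result}\label{MAINSEC}

Lemma \ref{select} holds only in expectation, but that is enough. The change in the potential function below is bounded by an affine function of $\Tr(G_J\rho)$, so we never need to amplify the selection or check its answer.

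\begin{proof}[Proof of Theorem \ref{main}]
Set
\[
\eta:=\frac\varepsilon4,\qquad N:=\left\lceil\frac{\log(2M)}{\eta^2}\right\rceil,\qquad T:=\left\lceil\frac{\log(D/\delta)}{\eta^2}\right\rceil,
\]
and extend the list of measurements by $E_{M+i}:=I-E_i$ for $i\le M$. Start with the $D\times D$ matrix $H_0:=0$. For $t=0,\ldots,T-1$, do the following:
\begin{itemize}
\item Compute the hypothesis state $\sigma_t:=e^{H_t}/\Tr e^{H_t}$.
\item Using fresh copies of $\rho$, run the procedure of Lemma \ref{select} on the $2M$ matrices $G_i:=E_i-\Tr(E_i\sigma_t)I$, each of which has norm at most $1$. Call the outcome $J_t$.
\item Set $H_{t+1}:=H_t+\eta E_{J_t}$.
\end{itemize}
At the end, output $b_i:=\frac1T\sum_{t<T}\Tr(E_i\sigma_t)\in[0,1]$ for each $i\le M$. This uses at most $NT=k$ copies.

To analyze the procedure, let
\[
\Delta_t:=\max_{i\le2M}\Tr\bigl(E_i(\rho-\sigma_t)\bigr)=\max_{i\le M}\bigl|\Tr(E_i\rho)-\Tr(E_i\sigma_t)\bigr|
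\]
be the error of $\sigma_t$. By the triangle inequality, it suffices to show that $\frac1T\sum_{t<T}\Delta_t\le\varepsilon$ with probability at least $1-\delta$. Write $\E_t$ for expectation conditioned on $J_0,\ldots,J_{t-1}$. These outcomes determine $H_t$, $\sigma_t$ and $\Delta_t$. Since round $t$ uses fresh copies, Lemma \ref{select} says that
\begin{equation}\label{gain}
\E_t\left[\Tr\bigl(E_{J_t}(\rho-\sigma_t)\bigr)\right]\ge\Delta_t-2\eta .
\end{equation}

Our potential function is
\[
\Psi_t:=\Tr\exp\bigl(H_t-\Tr(H_t\rho)I\bigr).
\]
We have $\Psi_0=D$. Also $\Psi_t\ge1$ always, because the largest eigenvalue of $H_t$ is at least $\Tr(H_t\rho)$.

Round $t$ adds $\eta K$ to the exponent, where $K:=E_{J_t}-\Tr(E_{J_t}\rho)I$ has norm at most $1$. Since $\exp(H_t-\Tr(H_t\rho)I)=\Psi_t\sigma_t$, Lemma \ref{gt} gives
\[
\frac{\Psi_{t+1}}{\Psi_t}\le\Tr\bigl(\sigma_te^{\eta K}\bigr)\le1+\eta\Tr(K\sigma_t)+\eta^2=1-\eta\Tr\bigl(E_{J_t}(\rho-\sigma_t)\bigr)+\eta^2 .
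\]
So by (\ref{gain}),
\[
\E_t[\Psi_{t+1}]\le\Psi_t\,(1-\eta\Delta_t+3\eta^2)\le\Psi_t\,e^{-\eta(\Delta_t-3\eta)} .
\]
In other words, $\Psi_t\exp\bigl(\eta\sum_{s<t}(\Delta_s-3\eta)\bigr)$ is a supermartingale. It starts at $D$, and $\Psi_T\ge1$, so
\[
\E\left[\exp\Bigl(\eta\sum_{t<T}(\Delta_t-3\eta)\Bigr)\right]\le D .
\]
By Markov's inequality, the exponential is at most $D/\delta$ with probability at least $1-\delta$. In that case
\[
\frac1T\sum_{t<T}\Delta_t\le3\eta+\frac{\log(D/\delta)}{\eta T}\le4\eta=\varepsilon .\qedhere
\]
\end{proof}

\section{Open Problems}\label{OPEN}

We end with three questions that the proof suggests.

\bigskip
\textbf{(1) Removing the Dimension.} Lemma \ref{select} does not involve $D$, which enters only through the number of hypothesis updates. Can operator-valued weights produce the estimates directly? That might give an equally short and explicit proof of the bound of \cite{jhl,gpstw}, or even reach the classical rate $O(\varepsilon^{-2}\log M)$.

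\bigskip
\textbf{(2) Computational Efficiency.} Computed naively, our measurement involves matrices of dimension up to $D^N$, so it is more expensive to implement than Aaronson's. Given small circuits for the $G_i$'s, is there a circuit of size $\operatorname{poly}(m,\log D,1/\eta)$ that approximates it?

\bigskip
\textbf{(3) Other Learning Algorithms.} Many classical regret bounds use little more than the concavity and monotonicity of the logarithm. Which of them become measurements when their weights are replaced by operators?

\end{document}
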